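# No-Regret Learning from a Leaderboard

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner often sees how its actions rank by cumulative utility without seeing any utilities. For noiseless rankings of this kind, Liu et al. (2026) proved a regret lower bound of $\tilde\Omega(T)$, which leaves open whether average regret can vanish at all. We show that it can, and that the minimax regret is $\Theta(T/\log T)$ for every fixed number of actions. It suffices to replay an earlier leader, using a delay $k$ drawn with probability proportional to $1/k$. When the learner sees only the leader among $N$ actions, this rule attains the minimax regret, which we show to be $\Theta(T\min\{1,\log N/\log T\})$. When the learner sees the whole ranking, the dependence on $N$ falls to between $\log\log N$ and $(\log\log N)^2$. The same delay rule has sublinear regret under Plackett–Luce noise at every vanishing temperature, and it makes a variant of fictitious play converge to the set of coarse correlated equilibria.

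## 1 Introduction

Many learning systems receive comparisons rather than scores. A long-term user can say which option has served her best so far, but may be unable to say by how much (Example 2.1). A player in a repeated game may know a best response to past play without knowing any payoffs (Example 2.2).

In both cases the feedback is *ordinal* and *cumulative*, and the utilities may change arbitrarily over time. Standard no-regret algorithms cannot run on this feedback. Exponential weights and Follow the Perturbed Leader both need to know how far each action trails the leader. Following the leader needs no such knowledge, but has linear regret. We therefore ask: *is no-regret learning possible from a leaderboard alone, and at what rate?*

Liu et al. (2026) formalized this problem. They gave a sublinear-regret algorithm for rankings with a constant level of Plackett–Luce noise, which allows the learner to estimate utility differences. For noiseless or nearly noiseless rankings, they proved a lower bound of $\tilde\Omega(T)$ and concluded that sublinear regret is unattainable up to logarithmic factors. We show that those logarithmic factors make the problem learnable.

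- **No regret from the leader alone:** We give a parameter-free algorithm that sees only the identity of the leader and has regret $O(T\log N/\log T)$ on every utility sequence (Theorem 4.1). To our knowledge, this is the first $o(T)$ guarantee from noiseless cumulative rankings against arbitrary sequences, even for $N=2$.
- **A matching lower bound:** Every algorithm that sees only the leader has regret $\Omega(T\min\{1,\log N/\log T\})$ (Theorem 4.2). Reaching a small average regret $\epsilon$ thus takes $N^{\Theta(1/\epsilon)}$ rounds.
- **The value of the full ranking:** With the whole ranking, regret $O(T(\log\log N)^2/\log T)$ is achievable, and regret $\Omega(T\min\{1,\log\log N/\log T\})$ is unavoidable (Theorems 5.1 and 5.2). For $N=T$, the ranking allows sublinear regret and the leader does not.
- **Extensions:** The leader-based algorithm, unchanged, handles vanishing ranking noise, infinite action sets and self-play in games (Section 6).

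Algorithmically, the main idea is to *hedge over time scales*. An adversary can defeat a fixed delay by oscillating with a matching period (Proposition 3.1). However, with few actions it cannot defeat most scales at once, because most former leaders must return to the lead.

### 1.1 Related Work

The closest work is Liu et al. (2026). Our model is their full-information model with time-average rankings. Their lower bound covers temperatures $\tau=O(1/(T\log T))$ and uses about $\log T$ utility sequences that generate the same feedback. Their upper bound is for constant $\tau$. We supply upper bounds for all vanishing temperatures, including zero, and lower bounds that grow with $N$. They also prove linear lower bounds for rankings of instantaneous utilities and, at low temperature, for bandit feedback. Maran et al. (2024) introduced bandits with rankings of empirical means, giving algorithms for stochastic rewards and a hardness result for adversarial rewards. In our model, all actions accumulate utility in every round.

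A second line of work repairs fictitious play. Fictitious play has small regret when the best response changes rarely (Fudenberg and Levine, 1995; Monderer et al., 1997). It has small regret on all sequences after perturbing payoffs (Hannan, 1957; Kalai and Vempala, 2005) or subsampling the history (Li and Tewari, 2018). These repairs compute best responses to modified data. Ours reuses best responses to the true history.

Our proofs draw on several existing ideas. Choosing a time scale at random underlies work on selective prediction (Drucker, 2013; Qiao and Valiant, 2019, 2021) and on competing with stateful policies (Feige et al., 2017). Inverse-logarithmic rates also arise in those works, where the learner observes numerical data. The main sum in Theorem 4.1 is a discrete Marcinkiewicz integral, and we bound it by the classical maximal-function method (Stein, 1970; Fefferman and Stein, 1971). The square-root sampling in Section 5 resembles that of Clarkson (1995). Our hard instances are discrete relatives of Azéma's martingale (Azéma and Yor, 1989) and of random cutouts (Mandelbrot, 1972).

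## 2 Model and assumptions

### 2.1 Interaction and feedback

There are $N\ge2$ actions and $T\ge2$ rounds. In round $t$:

1. The learner chooses a distribution $p_t$ over $[N]$.
2. It earns $\langle p_t,u_t\rangle$, where $u_t\in[-1,1]^N$ is arbitrary. It observes neither $u_t$ nor its earnings.
3. It receives ordinal feedback about $S_t=\sum_{s\le t}u_s$.

**Information structures.** Under *ranking feedback*, the learner sees the actions sorted by decreasing $S_t$, with ties broken toward smaller indices. Under *leader feedback*, it sees only the first action $\ell_t$ of this ranking. We set $S_0=0$, so $\ell_0=1$. The two structures coincide when $N=2$.

### 2.2 Measuring regret

The regret is
$$R_T=\max_i S_T(i)-\sum_{t=1}^T\langle p_t,u_t\rangle .$$
The *gap* of action $i$ is $g_t(i)=\max_jS_t(j)-S_t(i)$. Gaps are nonnegative, vanish at leaders, and change by at most $2$ per round. By telescoping,
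$$R_T=\sum_{t=1}^T\langle p_t,\,g_t-g_{t-1}\rangle\le 2T. \tag{1}$$

In our noiseless upper bounds, $p_t$ is a deterministic function of past feedback and the bound holds for every sequence. These bounds therefore cover adaptive adversaries. Our lower bounds use sequences fixed in advance and apply to randomized learners. We write $H_t=\sum_{k=1}^t1/k\ge\ln(t+1)$.

### 2.3 Examples

**Example 2.1 (Assisting a user with memory).** A user follows several information sources, and an assistant chooses which one to feature each day. The user reveals only which source has been most useful to date. This is a full-information, adversarial counterpart of assisting a greedy human (Chan et al., 2019).

**Example 2.2 (Fictitious play).** In a repeated game, let $u_t$ be a player's expected payoff vector against the others' strategies in round $t$. Then $\ell_t$ is a best response to their average past play.

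## 3 A fixed delay gives linear regret

Following the leader fails when the lead changes in every round. Acting on an older leader does not by itself solve this problem.

**Proposition 3.1.** *Let $N=2$ and $1\le k\le T/6$. The algorithm that plays $\ell_{\max(t-k,0)}$ in round $t$ has regret at least $T/4$ on some sequence.*

*Proof.* Let $x_t$ be the triangular wave of period $4k$ that starts at $0$, rises by unit steps to $k$, falls to $-k$, and returns to $0$. Set $S_t=(x_t,-x_t)$. In every round $t>k$, the algorithm earns $-1$ unless $4k$ divides $t-k$. Its total is therefore at most $k-(T-k)/2\le -T/4$. The best action earns at least $0$. ∎

The bad sequence depends on the scale of $k$, which suggests spreading the delay evenly over all scales.

## 4 Leader feedback and regret bounds

### 4.1 Main algorithm

**`DelayedLeader`.** In round $t$, draw $k\in\{1,\dots,t\}$ with probability $1/(kH_t)$ and play $\ell_{t-k}$. That is,
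$$p_t(i)=\frac1{H_t}\sum_{k=1}^t\frac{\mathbf 1[\ell_{t-k}=i]}{k}.$$
The algorithm needs neither $N$ nor $T$.

**Theorem 4.1.** *On every sequence, `DelayedLeader` satisfies*
$$R_T\le(14+8\ln N)\,\frac{T}{H_T}.$$

*Proof sketch.* Summing (1) by parts shows that the learner pays an action's gap whenever it withdraws probability from that action. An action that last led $r$ rounds ago has gap at most $2r$. Its probability falls at rate about $M/(rH_t)$, where $M$ is its largest frequency of leading over a window ending now. The factors of $r$ cancel. A maximal inequality shows that these frequencies, summed over actions, average at most $1+\ln N$. The full proof is in Appendix C.1.

### 4.2 Regret lower bound

Theorem 4.1, together with the trivial bound $2T$, is optimal in both parameters.

**Theorem 4.2.** *For every algorithm with leader feedback, there is a sequence on which*
$$\mathbb E[R_T]\ge\frac{T}{400}\min\Big\{\frac12,\frac{\ln N}{\ln T}\Big\}.$$

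*Proof sketch.* Each action repeatedly falls behind and returns, turning around halfway through each absence. Absence lengths have tails of order $k^{-(1-\rho)}$. However long an action has been absent, it is then more likely to be falling than rising, by a margin of order $\rho$. Each action is in the lead with probability $\Omega(T^{-\rho})$. Thus $N=T^\rho$ actions keep the lead contested in a constant fraction of rounds, and in those rounds every choice loses $\Omega(\rho)$. The full proof is in Appendix B.2.

## 5 Faster learning from full rankings

The hard instance for Theorem 4.2 relies on actions climbing toward the lead unseen. A full ranking exposes such climbs, and we next show how to use this.

### 5.1 Recursive algorithm

Suppose that there are about $n^2$ actions, and let $W$ be the current top $n$. While the leader stays in $W$, it suffices to compete with $W$. If an outsider takes the lead, then every member of $W$ must have been close to the lead. A random sample of $n$ actions contains a member of $W$ with constant probability. In either case, we can work with only $n$ actions.

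**`Track`$_r(U,t_0)$.** Fix an integer $B\ge1$. Let $n_0=1$ and $n_r=n_{r-1}(n_{r-1}+1)$. The procedure takes a nonempty set $U$ of at most $n_r$ actions and plays rounds $t_0+1,\dots,t_0+B^r$. For $r=0$, it plays the only action in $U$.

For $r\ge1$, set $m=B^{r-1}$ and $t_j=t_0+jm$. Let $W_s$ be the top $\min(n_{r-1},|U|)$ actions of $U$ at time $t_s$. Let $e_s$ be the first $j>s$ such that the top action of $U$ at time $t_j$ lies outside $W_s$, with $e_s=\infty$ if there is none. Let $\pi$ be the law of the set formed by $n_{r-1}$ independent uniform draws from $U$. For each block $j=1,\dots,B$:

1. Draw $k\in[B]$ with probability $1/(kH_B)$, and set $s=j-k$.
2. Choose a set $X$ as follows.
   - If $s<0$, let $X=W_0$.
   - If $s\ge0$ and $e_s\ge j$, let $X=W_s$.
   - If $s\ge0$ and $e_s<j$, draw $X$ from $\pi$ conditioned on $X\cap W_s\neq\emptyset$.
3. Run `Track`$_{r-1}(X,t_{j-1})$.

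Step 2 uses only rankings seen by time $t_{j-1}$.

**`RecursiveRanking`.** Set $D=1+\lceil\log_2\log_2N\rceil$ and $B=\lfloor T^{1/(D+1)}\rfloor$. Since $n_D\ge2^{2^{D-1}}\ge N$, we can run `Track`$_D([N],\cdot)$ on consecutive periods of length $B^D$. Let $p_t$ be the law of the resulting action in round $t$. This law can be sampled in polynomial time.

**Theorem 5.1.** *On every sequence, `RecursiveRanking` satisfies*
$$R_T\le(10D+2)(D+1)\frac{T}{\ln T}.$$

*Proof sketch.* A call with parameter $r$ adds $O(1/H_B)$ regret per round to that of its subcalls. The calculation resembles Theorem 4.1, with sampled sets in place of actions. No factor of $\log N$ appears, because the conditioning in Step 2 at most doubles the probability of any sample. There are $D$ levels, and $H_B\ge\ln T/(D+1)$. The full proof is in Appendix C.2.

### 5.2 Regret lower bound

A doubly logarithmic dependence on $N$ is necessary.

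**Theorem 5.2.** *For every algorithm with ranking feedback, there is a sequence on which*
$$\mathbb E[R_T]\ge\frac{T}{3200}\min\Big\{\frac12,\frac{\ln(1+\frac18\ln N)}{\ln T}\Big\}.$$

*Proof sketch.* We reuse the absences from Theorem 4.2, but couple them so that an action that left earlier never returns earlier. The ranking then reveals only how long each action has been absent. This coupling requires $\exp(O(T^\rho))$ actions to keep the lead contested. The full proof is in Appendix B.3.

## 6 Extensions

### 6.1 Noisy rankings

At temperature $\tau>0$, the Plackett–Luce model ranks actions by $S_t(i)/t+\tau G_{t,i}$, where the $G_{t,i}$ are independent standard Gumbel variables. We run `DelayedLeader` on the top actions of these rankings, without knowledge of $\tau$.

**Theorem 6.1.** *Consider Plackett–Luce rankings and a utility sequence fixed in advance.*

*(a) For every $\tau>0$, `DelayedLeader` satisfies*
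$$\mathbb E[R_T]\le(28+16\ln N)\frac T{H_T}+(1+2\ln N)\,\tau T .$$

*(b) If $T\ge4$ and $\tau\le 1/(2T\ln(NT))$, then every algorithm that sees the full noisy rankings has $\mathbb E[R_T]\ge\frac{T\ln2}{400\ln T}-2$ on some sequence.*

For fixed $N$, regret is therefore sublinear whenever $\tau\to0$. The minimax regret is $\Theta(T/\log T)$ throughout the range in (b). The proof is in Appendix D.

### 6.2 Infinite action sets

`DelayedLeader` is defined on any action set on which each $S_t$ attains its maximum.

**Theorem 6.2.** *Suppose that the action set can be partitioned into $N$ cells so that $|u_t(x)-u_t(y)|\le\delta$ for all $t$ and all $x,y$ in a common cell. Then `DelayedLeader` satisfies $R_T\le(14+8\ln N)T/H_T+\delta T$.*

The algorithm does not use the partition. It therefore has vanishing average regret for bounded, uniformly Lipschitz utilities on any compact metric space, with no convexity assumption. The proof is in Appendix C.1.

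### 6.3 Learning in games

**Corollary 6.3.** *Consider a finite game with payoffs in $[-1,1]$ and at most $N$ actions per player. Suppose that every player runs `DelayedLeader` on the best responses from Example 2.2. Then the average of the first $T$ joint distributions of play is a $(14+8\ln N)/H_T$-approximate coarse correlated equilibrium.*

*Proof.* A player's largest gain from a fixed deviation equals that player's regret divided by $T$. Apply Theorem 4.1. ∎

## 7 Discussion

We showed that cumulative rankings support no-regret learning without numerical feedback or noise. The minimax regret is $\Theta(T/\log T)$ for fixed $N$, and under leader feedback we determined it up to constants for all $N$ and $T$. Our lower bounds show that the slow rate is a property of the feedback. For a designer who can request only ordinal reports, asking for the whole ranking greatly reduces the cost of a large action set.

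Two quantitative questions remain. Our bounds for full rankings differ by a factor of order $\log\log N$, and we do not know whether either is tight. We also do not determine the optimal rate at temperatures above the range of Theorem 6.1(b).

# Appendix

## A Auxiliary lemmas

**Lemma A.1.** *For all $n\ge1$, we have $\sum_{t=1}^n(H_n-H_t)\le n$ and $\sum_{t=1}^n1/H_t\le2n/H_n$.*

*Proof.* The first sum equals $\sum_{k=1}^n(k-1)/k$. For the second, $H_t\ge1$ gives $H_n/H_t\le1+(H_n-H_t)$, and we sum over $t$. ∎

The next lemma is a discrete form of the Hardy–Littlewood maximal inequality.

**Lemma A.2.** *Let $z_0,z_1,\ldots\in[N]$. For $t\ge1$, define*
$$M_t(i)=\max_{1\le k\le t}\frac{|\{1\le j\le k: z_{t-j}=i\}|}{k},\qquad \mu_t=\sum_{i=1}^N M_t(i).$$
*Then $\sum_{t=1}^n\mu_t\le n(1+\ln N)$ for every $n\ge1$.*

*Proof.* Fix $i$ and $y\in(0,1)$, and let $b_i$ count the occurrences of $i$ among $z_0,\dots,z_{n-1}$. Call $t\in[n]$ *heavy* if $M_t(i)>y$.

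Take the largest heavy $t$, together with a window $\{t-k,\dots,t-1\}$ containing more than $yk$ occurrences of $i$. Discard the heavy times in $\{t-k+1,\dots,t\}$ and repeat. The chosen windows are disjoint, so there are at most $b_i/y$ heavy times. Hence
$$\sum_{t=1}^nM_t(i)\le\int_0^1\min(n,b_i/y)\,dy=b_i\big(1+\ln(n/b_i)\big),$$
where the right side is $0$ if $b_i=0$. We sum over $i$, using $\sum_ib_i=n$ and the fact that a distribution on $[N]$ has entropy at most $\ln N$. ∎

**Lemma A.3.** *If $N\ge2$ and $p\ge1/(6N)$, then $\mathbb P[\mathrm{Bin}(N,p)\ge2]\ge1/200$.*

*Proof.* By monotonicity, take $p=1/(6N)$. Exactly two successes occur with probability $\binom N2p^2(1-p)^{N-2}\ge\frac1{144}\cdot\frac56\ge\frac1{200}$. ∎

## B Proofs of regret lower bounds

Both lower bounds use a random utility sequence that is independent of the learner. A lower bound on expected regret under this distribution implies the same bound for some fixed sequence.

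### B.1 The absence process

**Notation.** Fix $\rho\in(0,1/2]$ and let $\alpha=1-\rho$. Define
$$h(0)=1-\rho,\qquad h(a)=1-\Big(\frac{a+1}{a+2}\Big)^{\alpha}\quad(a\ge1).$$
The function $h$ is decreasing, since it decreases on $a\ge1$ and $h(1)\le1/3<h(0)$. An integral bound gives
$$\sum_{k=2}^{T}(2/k)^\alpha\le\frac{2(T^\rho-1)}{\rho}. \tag{2}$$

**Construction.** Each action has an *age* $A_t(i)$, with $A_0(i)=0$. Let $Z_t=\{i:A_t(i)=0\}$.

At each step $t\ge1$, draw departure coins $C_t(i)\sim\mathrm{Bernoulli}(\rho)$ and return variables $Y_t(i)\sim\mathrm{Unif}[0,1]$, independently of the past. Their joint law within a step is specified separately for each theorem. Independently of these variables, choose a protected action $J_t$ uniformly from $Z_{t-1}$. The ages evolve as follows.

- If $A_{t-1}(i)=0$, then $A_t(i)=1$ when $C_t(i)=1$ and $i\ne J_t$. Otherwise $A_t(i)=0$.
- If $A_{t-1}(i)=a\ge1$, then $A_t(i)=0$ when $Y_t(i)\le h(a)$. Otherwise $A_t(i)=a+1$.

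Protection ensures that $Z_t$ is never empty. We run the process for all $t\ge0$ and define
$$f_t(i)=\min\{|t-s| : s\ge0,\ A_s(i)=0\}.$$
This quantity changes by at most $1$ per step and vanishes exactly when $i\in Z_t$. Let $\mathcal F_t$ be generated by the randomness in steps $1,\dots,t$. The ages at time $t$ are $\mathcal F_t$-measurable, whereas $f_t$ also depends on later steps.

**Lemma B.1.** *Suppose that each $p_{t+1}$ is determined by $\mathcal F_t$ and by randomness independent of the process. Then*
$$\mathbb E\sum_{t=1}^T\langle p_t,f_t-f_{t-1}\rangle\ge\frac\rho2\sum_{t=0}^{T-1}\mathbb P[|Z_t|\ge2].$$

*Proof.* It suffices to show, for every $i$ and $t$, that
$$\mathbb E[f_{t+1}(i)-f_t(i)\mid\mathcal F_t]\ge\tfrac\rho2\,\mathbf 1[|Z_t|\ge2].$$

If $A_t(i)=0$, the increment is the indicator that $i$ departs. Its conditional mean is $\rho(1-1/|Z_t|)$, which satisfies the bound.

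Suppose instead that $A_t(i)=a\ge1$. Let $t-a+\gamma$ be the next time at which $i$ has age $0$. For $k\ge a+1$,
$$\mathbb P[\gamma\ge k\mid\mathcal F_t]=\prod_{b=a}^{k-2}(1-h(b))=\Big(\frac{a+1}k\Big)^\alpha .$$
If $\gamma\ge2a+2$, then $f_t(i)=a$ and $f_{t+1}(i)=a+1$. This event has conditional probability $2^{-\alpha}$. On its complement, the increment is at least $-1$. The conditional mean is therefore at least $2\cdot2^{-\alpha}-1=2^\rho-1\ge\rho/2$. ∎

### B.2 Proof of Theorem 4.2

Set $\rho=\min\{1/2,\ln N/\ln T\}$, so that $T^\rho\le N$. Let the $Y_t(i)$ be independent across actions, and let $C_t(i)=\mathbf 1[Y_t(i)>1-\rho]$. Set $S_t=-f_t$, which gives utilities in $[-1,1]$.

The leader is $\min Z_t$, which is $\mathcal F_t$-measurable, so Lemma B.1 applies. Moreover, $g_t=f_t$. It remains to bound $\mathbb P[|Z_t|\ge2]$.

**Comparison chains.** For each action, define a Markov chain $\bar A_t(i)$ on $\{0,\dots,T\}$. From state $a$, it moves to $0$ if $Y_t(i)\le h(a)$, and to $\min(a+1,T)$ otherwise. Start these chains independently from their stationary law. They remain independent across actions.

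We claim that $A_t(i)\le\bar A_t(i)$ for all $t\le T$, and argue by induction. If the comparison chain moves to $0$, then $Y_t(i)\le h(\bar A_{t-1}(i))\le h(A_{t-1}(i))$, so $A_t(i)=0$. Otherwise, $\bar A_t(i)\ge\min(A_{t-1}(i)+1,T)\ge A_t(i)$.

**Stationary law.** For $a\ge1$, let $w_a=\prod_{b<a}(1-h(b))=\rho\,(2/(a+1))^\alpha$. The stationary probability of state $0$ is $1/\Lambda$, where
$$\Lambda=1+\sum_{a=1}^{T-1}w_a+\frac{w_T}{h(T)}.$$
By (2), the middle term is at most $2(T^\rho-1)$. Bernoulli's inequality gives $h(T)\ge\alpha/(T+2)$. Since $\rho\le\alpha$ and $T\ge2$, the last term is at most $4T^\rho$. Hence $\Lambda\le6T^\rho\le6N$.

Lemma A.3 now gives $\mathbb P[|Z_t|\ge2]\ge1/200$. By (1) and Lemma B.1, $\mathbb E[R_T]\ge\rho T/400$. ∎

### B.3 Proof of Theorem 5.2

Set $\rho=\min\{1/2,\ln(1+\frac18\ln N)/\ln T\}$, so that $8(T^\rho-1)\le\ln N$. All actions now share one return variable, $Y_t(i)=Y_t$. The coins $C_t(i)$ are independent of each other and of $Y_t$. Let $\eta=\rho/1600$, and for $t\le T$ set
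$$S_t(i)=-\tfrac12\big(f_t(i)+\eta A_t(i)/T\big).$$
The utilities lie in $[-1,1]$, and $\max_iS_t(i)=0$.

**The ranking depends only on ages.** Suppose that $1\le A_t(i)\le A_t(j)$. Since $h$ is decreasing and the return variables are shared, $i$ returns to age $0$ no later than $j$. Hence $f_t(i)\le f_t(j)$, with equality if the ages agree. The same conclusion is immediate when $A_t(i)=0$.

It follows that $S_t(i)>S_t(j)$ exactly when $A_t(i)<A_t(j)$. The ranking is therefore $\mathcal F_t$-measurable, and Lemma B.1 applies.

**The lead is often contested.** For $t\le T-1$, let
$$O_t=\{1\le s\le t:\ Y_{s+b}>h(b)\text{ for all }1\le b\le t-s\}.$$
An action that departs at step $s$ remains absent through step $t$ exactly when $s\in O_t$. Thus $i\in Z_t$ whenever $C_s(i)=0$ for all $s\in O_t$.

We have $\mathbb P[s\in O_t]=(2/(t-s+2))^\alpha$. By (2) and Markov's inequality, $\rho|O_t|\le4(T^\rho-1)$ with probability at least $1/2$. Condition on return variables for which this holds. The events $\{C_s(i)=0\text{ for all }s\in O_t\}$ are then independent across $i$, and each has probability
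$$(1-\rho)^{|O_t|}\ge e^{-2\rho|O_t|}\ge e^{-8(T^\rho-1)}\ge1/N.$$
Lemma A.3 gives $\mathbb P[|Z_t|\ge2]\ge1/400$.

**Regret.** The term $\eta A_t(i)/T$ changes by at most $\eta$ per round. By Lemma B.1,
$$\mathbb E[R_T]\ge\frac12\Big(\frac{\rho T}{800}-\eta T\Big)=\frac{\rho T}{3200}.\qquad∎$$

## C Proofs of regret upper bounds

### C.1 Proof of Theorems 4.1 and 6.2

We prove Theorem 6.2. Theorem 4.1 is the case of singleton cells and $\delta=0$. The argument allows any tie-breaking rule.

**Notation.** Let $q_t=H_tp_t$. Let $z_s\in[N]$ be the cell containing $\ell_s$, and define $M_t(i)$ and $\mu_t$ as in Lemma A.2. Since $g_t(\ell_{t-k})\le2k$,
$$\langle q_t,g_t\rangle\le2t. \tag{3}$$

**Lemma C.1.** *For every $t\ge1$, we have $\langle q_t-q_{t+1},g_t\rangle\le4\mu_t+\delta H_{t+1}$.*

*Proof.* Since $g_t(\ell_t)=0$,
$$\langle q_t-q_{t+1},g_t\rangle=\sum_{k=1}^t\frac{g_t(\ell_{t-k})}{k(k+1)}.$$
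Fix a cell $i$ for which $K_i=\{1\le k\le t:z_{t-k}=i\}$ is nonempty, and let $r=\min K_i$.

For $k\in K_i$, write $x=\ell_{t-k}$ and $y=\ell_{t-r}$. At time $t-k$, action $x$ is at least as good as $y$. In each later round, $y$ gains at most $\delta$ on $x$. Hence $g_{t-r}(x)\le\delta(k-r)$, and so $g_t(x)\le2r+\delta k$.

The terms $\delta k$, summed over all cells, contribute at most $\delta\sum_{k=1}^t1/(k+1)\le\delta H_{t+1}$.

For the terms $2r$, we use the identity $\frac1{k(k+1)}=\sum_{j\ge k}\frac2{j(j+1)(j+2)}$ and the bound $|K_i\cap[j]|\le jM_t(i)$. These give
$$\sum_{k\in K_i}\frac{2r}{k(k+1)}=2r\sum_{j\ge r}\frac{2|K_i\cap[j]|}{j(j+1)(j+2)}\le2r\cdot\frac{2M_t(i)}{r+1}\le4M_t(i).$$
Summing over cells proves the lemma. ∎

We now bound the regret. Summing (1) by parts and using $g_0=0$ gives
$$R_T=\langle p_T,g_T\rangle+\sum_{t=1}^{T-1}\langle p_t-p_{t+1},g_t\rangle .$$
We also have
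$$p_t-p_{t+1}=\frac{q_t-q_{t+1}}{H_{t+1}}+\frac{q_t}{(t+1)H_tH_{t+1}}.$$
By (3) and Lemma C.1,
$$R_T\le\frac{2T}{H_T}+\sum_{t=1}^{T-1}\frac{4\mu_t+2}{H_{t+1}}+\delta T.$$

By Lemma A.2, every partial sum of $\mu_t-(1+\ln N)$ is nonpositive. The weights $1/H_{t+1}$ are positive and decreasing, so Abel summation lets us replace $\mu_t$ by $1+\ln N$. Lemma A.1 then gives
$$R_T\le\frac{2T}{H_T}+(6+4\ln N)\frac{2T}{H_T}+\delta T=(14+8\ln N)\frac T{H_T}+\delta T.\qquad∎$$

### C.2 Proof of Theorem 5.1

**Notation.** Fix the utility sequence, and let $\Phi_X(t)=\max_{i\in X}S_t(i)$. The *shortfall* of `Track`$_r(U,t_0)$ is $\Phi_U(t_0+B^r)-\Phi_U(t_0)$ minus the expected utility that the call earns.

**Lemma C.2.** *For every $t_0$ and every nonempty $U$ with $|U|\le n_r$, the shortfall of `Track`$_r(U,t_0)$ is at most $10rB^r/H_B$.*

*Proof.* We use induction on $r$. For $r=0$, the shortfall is zero.

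Let $r\ge1$. For nonempty $X\subseteq U$, define $d_X(j)=\Phi_U(t_j)-\Phi_X(t_j)$. This is nonnegative and changes by at most $2m$ per block. If $X_j$ is the set chosen in block $j$, then the shortfall equals the expected total shortfall of the $B$ subcalls plus
$$Q=\sum_{j=1}^B\mathbb E\big[d_{X_j}(j)-d_{X_j}(j-1)\big].$$
It therefore suffices to prove that $Q\le10mB/H_B$.

**Sampling.** Write $n=n_{r-1}$. We have $|W_s|/|U|\ge1/(n+1)$, so a set drawn from $\pi$ misses $W_s$ with probability at most $(1+1/n)^{-n}\le1/2$. The conditional law $\pi_s$ used in Step 2 thus satisfies
$$\pi_s(V)\le2\pi(V)\,\mathbf 1[V\cap W_s\ne\emptyset]. \tag{4}$$

**An outside leader bounds the gap.** We claim that
$$d_V(j)\le2m(j-s)\qquad\text{whenever }e_s\le j\text{ and }V\cap W_s\neq\emptyset. \tag{5}$$
Let $v\in V\cap W_s$, and let $i\notin W_s$ be the top action of $U$ at time $t_{e_s}$. Then $S_{t_s}(i)\le S_{t_s}(v)$. Hence
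$$d_V(e_s)\le S_{t_{e_s}}(i)-S_{t_{e_s}}(v)\le2m(e_s-s).$$
Each later block adds at most $2m$, which proves (5).

**Grouping by the sampled time.** Fix $s\ge0$ and a set $V$. Consider using $W_s$ in blocks $s+1,\dots,e_s$ and $V$ in later blocks. Let $c_{s,V}(j)$ be the sum of the corresponding increments of $d$ over blocks $s+1,\dots,j$.

We always have $c_{s,V}(j)\le2m(j-s)$. Moreover, $d_{W_s}(j)=0$ for $s\le j<e_s$. It follows that $c_{s,V}(j)=0$ for $j<e_s$, while for $j\ge e_s$,
$$c_{s,V}(j)=d_{W_s}(e_s)+d_V(j)-d_V(e_s)\le2m+d_V(j). \tag{6}$$

Draws with $s<0$ contribute at most $2m\sum_j(H_B-H_j)/H_B\le2mB/H_B$ to $Q$, by Lemma A.1. The remaining draws contribute $Q'/H_B$, where
$$Q'=\sum_{s=0}^{B-1}\mathbb E_{V\sim\pi_s}\sum_{k=1}^{B-s}\frac{c_{s,V}(s+k)-c_{s,V}(s+k-1)}{k}.$$
Summation by parts gives
$$Q'=\sum_{s=0}^{B-1}\mathbb E_{V\sim\pi_s}\Big[\frac{c_{s,V}(B)}{B-s}+\sum_{k=1}^{B-s-1}\frac{c_{s,V}(s+k)}{k(k+1)}\Big].$$
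The first term in brackets is at most $2m$. The constant in (6) contributes at most another $2m$ for each $s$. By (4),
$$Q'\le4mB+2\sum_{j=1}^{B-1}\sum_V\pi(V)\sum_{k\in K(j,V)}\frac{d_V(j)}{k(k+1)},$$
where $K(j,V)=\{1\le k\le j:\ e_{j-k}\le j,\ V\cap W_{j-k}\ne\emptyset\}$.

Suppose that $K(j,V)$ is nonempty, with least element $k_0$. By (5), $d_V(j)\le2mk_0$. Since $\sum_{k\ge k_0}\frac1{k(k+1)}=1/k_0$, the innermost sum is at most $2m$. Therefore $Q'\le8mB$ and $Q\le10mB/H_B$. ∎

Shortfalls over consecutive periods add up to the regret. By Lemma C.2, the complete periods contribute at most $10DT/H_B$. A final incomplete period contributes at most $2B^D\le2T/B\le2T/H_B$. The theorem follows from $H_B\ge\ln(B+1)\ge\ln T/(D+1)$. ∎

## D Proof of Theorem 6.1

**Part (a).** The utilities are fixed, and each $p_t$ is linear in the indicators of the reported leaders. Expected regret thus depends only on the marginal law of each $\ell_t$. As in Kalai and Vempala (2005), we may therefore use a single Gumbel vector $G$ in all rounds.

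With this coupling, $\ell_t$ is an exact leader for the utilities $\tilde u_t=u_t+\tau G$. Let $\Gamma=\max_iG_i-\min_iG_i$. After subtracting a common constant and dividing by $1+\tau\Gamma/2$, these utilities lie in $[-1,1]$. Replacing $\tilde u$ by $u$ changes regret by at most $\tau\Gamma T$. By Theorem 4.1,
$$R_T\le\Big(1+\frac{\tau\Gamma}2\Big)(14+8\ln N)\frac T{H_T}+\tau\Gamma T.$$

We have $\mathbb E[\max_iG_i]\le1+\ln N$. The variables $e^{-G_i}$ are standard exponentials, so Jensen's inequality gives $\mathbb E[-\min_iG_i]\le\ln N$. Hence $\mathbb E[\Gamma]\le1+2\ln N$.

If $\tau(1+2\ln N)\le2$, taking expectations proves the claim. Otherwise, the claim follows from $R_T\le2T$.

**Part (b).** Take the instance of Appendix B.2 with two actions, and let every other action copy the utilities of action 1. Consider an ideal ranking that sorts by $S_t$ and uses $G_{t,i}$ only to break ties. This ranking is determined by $Z_t$ and independent randomness. After merging the copies, the proof in Appendix B.2 shows that every learner has expected regret at least $T\ln2/(400\ln T)$ under ideal rankings.

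Cumulative utilities in this instance are integers. The noisy and ideal rankings can therefore differ only if $G_{t,i}-G_{t,j}\ge1/(\tau T)$ for some $t,i,j$. The difference of two independent Gumbel variables is logistic, so a union bound shows that this has probability at most
$$TN^2e^{-1/(\tau T)}\le1/T.$$
Run the learner under both kinds of feedback with the same internal randomness. The two regrets agree outside this event and always differ by at most $2T$. Their expectations thus differ by at most $2$. ∎
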